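# Consistent Multi-Class Classification with Rejection Can Reject Half of Every Class When Trained to Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Classification with rejection (CwR) can be reduced to ordinary classification with one augmented class, and every calibrated loss then gives a consistent surrogate. We ask what fraction of the test data a model rejects once it has fitted such a surrogate completely. For the cross entropy and generalized cross entropy losses, we find a *one-half law*. Take any balanced distribution with separated compact classes and bounded densities, so that the optimal rule never rejects. As the regularization vanishes and then the sample grows, the Gaussian kernel classifier rejects exactly half of every class, whatever the rejection cost, dimension and bandwidth. With a penalty on score differences, the law extends to arbitrary class priors and a wide family of losses. No symmetry of the class distributions is assumed: the constant 1/2 comes from the Upper Bound Theorem for polytopes. Within the generalized cross entropy family, only the mean absolute error avoids the failure.

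## 1 Introduction

When mistakes are expensive, a classifier may be allowed to reject an input at a cost $c\in(0,1)$ [4]. Extending Mozannar and Sontag [13], Cao et al. [3] showed that any calibrated $(K+1)$-class loss $\Phi$ yields a consistent surrogate

$$L_c^\Phi(u,y)=\Phi(u,y)+(1-c)\Phi(u,K+1),\tag{1}$$

where class $K+1$ stands for rejection.

Their experiments contain a pattern that consistency does not explain. On Fashion-MNIST, the cross entropy version of (1) rejects between 50% and 57% of the test set at all six costs tried, while confidence thresholding rejects about 18–25% [3, Table 2]. This suggests a question: *how much does a model reject after fitting (1) completely, and does the amount depend on $c$ at all?*

Later work has sharpened the guarantees for (1) and identified weaknesses. Mao et al. [9] proved $\mathcal H$-consistency bounds, and Mozannar et al. [12] showed that the cross entropy surrogate is not realizable $\mathcal H$-consistent. Narasimhan et al. [14] and Liu et al. [8] studied underfitting caused by the cost and proposed remedies. These works do not determine the rejection rate of a model that fits its sample.

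Thrampoulidis [18] identified the limiting direction of gradient descent with sparse soft labels. His result covers (1) with cross entropy, but it describes the weights and not their test behavior. Inconsistency results for ridgeless kernel regression [7, 11, 16] rely on label noise, and the Gaussian kernel analysis of [11] also assumes a universality ansatz.

We answer the question for noiseless data, where ordinary ridgeless classification succeeds. Our contributions are as follows:

- We show that convexity and calibration tie the score of the true class to the rejection score on the training set.
- We prove a finite-sample one-half law for linear models near the interpolation threshold, valid for any optimizer.
- We prove the one-half law for the Gaussian kernel in every dimension. The main step constructs a polynomial of asymptotically minimal degree that vanishes on one class's sample and is positive on the others.
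- We determine exactly which generalized cross entropy losses avoid the failure.

## 2 Preliminaries

### 2.1 Classification with Rejection

Let $\mathcal X=[-1,1]^d$ and $K\ge2$. We observe i.i.d. pairs $(x_i,y_i)_{i=1}^n$. Class $y\in[K]$ has prior $p(y)>0$ and input distribution $\nu_y$.

A scorer $g:\mathcal X\to\mathbb R^{K+1}$ outputs the index of its largest coordinate and rejects if that index is $K+1$. Its *margins* are $h_k=g_k-g_{K+1}$ for $k\in[K]$. Its risk $R_{01c}$ is the probability of a wrong label plus $c$ times the probability of rejection.

A loss $\Phi\ge0$ is *calibrated* if, for every distribution $q$ on $[K+1]$, the infimum of $\sum_kq_k\Phi(u,k)$ strictly increases when $u$ is restricted to vectors whose argmax is not a mode of $q$.

With $\sigma$ the softmax, the generalized cross entropy (GCE) loss [19] is $\Phi_\gamma(u,k)=(1-\sigma_k(u)^\gamma)/\gamma$. We write $\Phi_0=-\log\sigma_k(u)$ for cross entropy. The case $\gamma=1$ is the mean absolute error. All these losses are calibrated, and [3] uses $\gamma=0.7$.

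### 2.2 Gaussian Kernel Models

**Definition 1.** (Separated Distribution) A distribution is *separated* if the $\nu_y$ have bounded densities and their closed supports $A_y\subset\mathcal X$ are pairwise disjoint.

The optimal rule for such a distribution never rejects and has risk zero.

Fix $\beta>0$, and let $H$ be the reproducing kernel Hilbert space of $\kappa(x,x')=\exp(-\beta|x-x'|^2/2)$. By [17], its elements and norm are

$$f(x)=\exp(-\beta|x|^2/2)\sum_\alpha a_\alpha x^\alpha,\qquad \|f\|_H^2=\sum_\alpha\alpha!\,\beta^{-|\alpha|}a_\alpha^2.\tag{2}$$

We study global minimizers over $H^{K+1}$ of

$$\frac1n\sum_iL_c^\Phi(g(x_i),y_i)+\lambda\,\Omega(g),\tag{3}$$

with one of two penalties:

$$\Omega_{\rm ridge}(g)=\sum_{k=1}^{K+1}\|g_k\|_H^2,\qquad \Omega_{\rm ref}(g)=\|g_{K+1}\|_H^2+\sum_{k=1}^K\|h_k\|_H^2.$$

For a shift-invariant loss, $\Omega_{\rm ref}$ amounts to ridge regularization with rejection as the reference class, $g_{K+1}\equiv0$.

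### 2.3 Notation and Cited Results

Let $\mathcal P_e$ be the real polynomials of degree at most $e$, with dimension $N_e=\binom{e+d}{d}$. The norm $\|p\|_1$ is the sum of the absolute values of the coefficients. It is submultiplicative and bounds $\sup_{\mathcal X}|p|$. Put

$$D(m)=\min\{e:N_e\ge m\}\sim(d!\,m)^{1/d}.$$

Constants $C$ do not depend on the sample or its size, and all $o(\cdot)$ terms are deterministic. "With high probability" (w.h.p.) means with probability tending to one. We use four known results.

**(F1) Upper Bound Theorem [10].** An $s$-dimensional polytope with at most $s+i$ facets has at most $2\binom{i+\lfloor s/2\rfloor}{i}$ vertices.

**(F2) Remez inequality [2].** For $p\in\mathcal P_e$ and measurable $E\subset\mathcal X$, we have $\sup_{\mathcal X}|p|\le(4d\operatorname{vol}\mathcal X/\operatorname{vol}E)^e\sup_E|p|$. Combine this with the standard bound $\|p\|_1\le C^e\sup_{\mathcal X}|p|$. For $\nu$ with bounded density, $e\ge1$ and $p\neq0$, it gives

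$$\nu(|p|\le\epsilon^e\|p\|_1)\le C\epsilon.\tag{4}$$

**(F3) Ohsawa–Takegoshi extension from a point [15, 5].** Let $W>0$ have plurisubharmonic logarithm on the polydisc $\{z\in\mathbb C^d:|z|_\infty<\rho\}$. For each $b$ in the polydisc, there is a holomorphic $G$ on it with $|G(b)|^2=W(b)$ and $\int|G|^2/W\le C_d\rho^{2d}$.

**(F4) VC bound [1].** The sets $\{f>0\}$, for $f$ in an $s$-dimensional function space, have VC dimension at most $s$. With probability at least $1-1/m$, their frequencies in an i.i.d. sample of size $m$ are all within $C\sqrt{(s+\log m)/m}$ of their probabilities.

## 3 Pinning of the Training Margins

In this section, we describe what fitting (1) does at a training point. The proofs are in Appendix A.

**Theorem 1.** If $\Phi$ is convex and calibrated, there is $C=C(\Phi,c)$ such that, for all $u$ and $y\in[K]$,

$$|u_y-u_{K+1}|\le C\,L_c^\Phi(u,y).$$

Thus a model with bounded training loss cannot accept its training points with large margin. Common losses also push the wrong classes infinitely far down. Write $\Delta(u,y)=L_c^\Phi(u,y)-\inf_vL_c^\Phi(v,y)$.

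**Definition 2.** (Pinning and Monotone Surrogates) $L_c^\Phi$ is *pinning* if, along every sequence with $\Delta(u,y)\to0$, the difference $u_y-u_{K+1}$ stays bounded and $u_k-u_{K+1}\to-\infty$ for all $k\in[K]\setminus\{y\}$. It is *monotone* if it is nondecreasing in each such $u_k$.

**Proposition 1.** $L_c^\Phi$ is pinning and monotone for:

- the GCE loss with $0\le\gamma<1$;
- the one-versus-all and pairwise losses built from any convex, strictly decreasing $\phi$ with $\phi(+\infty)=0$, such as the logistic and exponential losses.

After rescaling, a model that fits a pinning surrogate has every training point on its rejection boundary. It remains to find which side of that boundary a test point falls on.

## 4 The One-Half Law for Linear Models

### 4.1 Functions Vanishing on a Sample

**Theorem 2.** Let $V$ be an $N$-dimensional space of measurable functions with $\nu(f=0)=0$ for every nonzero $f\in V$. Draw $m\ge1$ i.i.d. points from $\nu$, and suppose $r=N-m\ge1$. For $t\in(0,1/2]$, with probability at least

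$$1-4(6N/r)^r\exp(-t^2N/2),\tag{5}$$

every nonzero $f\in V$ that vanishes on the sample satisfies $|\nu(f>0)-1/2|<t$.

The proof is in Appendix B. Devroye and King [6] used the Upper Bound Theorem to show that the hyperplane through $d$ random points of a set in $\mathbb R^d$ splits it almost evenly. That corresponds to $r=1$. Theorem 2 extends their idea to all hyperplanes through fewer points simultaneously.

**Corollary 1.** Let $L_c^\Phi$ be pinning. Condition on the labels, suppose class $y$ has $m<n$ points, and let $V$ be as in Theorem 2 for $\nu=\nu_y$. With probability at least (5), every sequence of scorers in $V^{K+1}$ with $\sum_i\Delta(g(x_i),y_i)\to0$ satisfies

$$\limsup|\nu_y(h_y>0)-1/2|\le t.$$

When $r\ll N$, no optimizer can both fit the sample and correctly accept much more than half of the class.

### 4.2 Separating Polynomials of Minimal Degree

To fit the sample, a model must make $h_y$ negative on the other classes as well. The next theorem shows that this sign constraint costs only $o(m)$ extra dimensions.

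**Theorem 3.** Let $\nu$ have bounded density and support $A\subset\mathcal X$, and let $B\subset\mathcal X$ be compact and disjoint from $A$. Draw $x_1,\dots,x_m$ i.i.d. from $\nu$, and put $D=D(m)$. W.h.p.:

1. There are $\ell_j\in\mathcal P_D$ with $\ell_j(x_i)=\delta_{ij}$ and $\|\ell_j\|_1\le D^{o(D)}$.
2. For every $B_0\subset B$ with $|B_0|\le m^2$, there is a real polynomial $P$ that vanishes at all $x_i$ and satisfies
$$P\ge1\text{ on }B_0,\qquad \deg P\le(1+o(1))D,\qquad \|P\|_1\le D^{o(D)}.$$

The proof is in Appendix C. The degree is asymptotically optimal, since almost surely no nonzero polynomial of degree below $D$ vanishes on the sample. A sum of squares would need degree $2D$, and hence about $2^dm$ dimensions, where Theorem 2 says nothing.

## 5 The One-Half Law for Gaussian Kernel Models

### 5.1 Limiting Rejection Rate

**Theorem 4.** Fix a separated distribution, $c\in(0,1)$, $\beta>0$ and $t>0$. Assume one of the following:

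- **(a)** $\Phi=\Phi_\gamma$ with $0\le\gamma<1$, $\Omega=\Omega_{\rm ridge}$, and the priors are equal.
- **(b)** $L_c^\Phi$ is continuous, pinning and monotone, $\Omega=\Omega_{\rm ref}$, and the priors are arbitrary.

Then w.h.p. as $n\to\infty$, there is a sample-dependent $\lambda_0>0$ such that every minimizer of (3) with $0<\lambda<\lambda_0$ satisfies, for every class $y$,

$$\Big|\nu_y(\text{rejected})-\frac12\Big|\le t,\qquad \nu_y(\text{given a wrong label})\le t.$$

In particular $|R_{01c}-c/2|\le2t$, although the optimal risk is zero.

The proof is in Appendix D. In outline, (2) shows that a monomial of degree $e$ costs about $\sqrt{e!}$ in norm. Theorem 3 supplies a competitor of degree $(1+o(1))D$, so the minimizer cannot afford a substantially higher degree. The kernel model therefore behaves like a linear model with $m+o(m)$ features, to which Theorem 2 applies.

The law also holds with no explicit penalty.

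**Corollary 2.** For cross entropy and equal priors, run unregularized gradient descent in $H^{K+1}$ from zero with a sufficiently small constant step. W.h.p., all sufficiently late iterates satisfy the bounds of Theorem 4.

These results do not contradict [3, 9]. Those guarantees require a small population surrogate excess risk, which fitting the sample need not provide.

### 5.2 Necessary and Sufficient Condition within the GCE Family

**Theorem 5.** Fix a separated distribution with arbitrary priors and $t>0$. Use $\Phi_\gamma$ and $\Omega_{\rm ridge}$. W.h.p., for all sufficiently small $\lambda$, every minimizer of (3) satisfies

$$R_{01c}=0\quad\text{if }\gamma=1,\qquad\qquad R_{01c}\ge\frac c2\max_yp(y)-t\quad\text{if }0\le\gamma<1.$$

The proof is in Appendix E. GCE passes continuously from cross entropy to the mean absolute error, but its ridgeless behavior jumps at $\gamma=1$. The same proof gives zero error for ordinary $K$-class cross entropy, so the failure is specific to the augmented-class loss.

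## 6 Comparison with Reported Experiments

We run no new experiments. On Fashion-MNIST at $c=0.05$, Table 2 of [3] reports rejection rates of 50.46% for cross entropy and 50.47% for GCE. As $c$ doubles, the first stays above 50% and the second falls to 39%. With ResNets on SVHN and CIFAR-10, the rates are lower and tend to decrease with $c$.

Our theorems give a mechanism that produces a cost-independent rate of one half. They do not cover neural networks trained for finitely many epochs, so the agreement is only suggestive.

## 7 Conclusion

Fitting a pinning surrogate places every training point on the limiting rejection boundary. For Gaussian kernel models, that boundary bisects each class, and the rejection cost has no effect on the limiting rejection rate. Losses that are equally valid from the viewpoint of consistency can therefore have limiting risks $0$ and $c/2$ on the same noiseless data.

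## A Proof of Theorem 1 and Proposition 1

*Proof of Theorem 1.* Let $\{a,b\}=\{y,K+1\}$, in either order, and put $J(u)=\frac23\Phi(u,a)+\frac13\Phi(u,b)$. By calibration, there is $\epsilon>0$ such that $J(u)\le\inf J+2\epsilon$ implies $u_a\ge u_b$. Fix $v$ with $J(v)\le\inf J+\epsilon$.

For any $u$, set $s=\epsilon/(\epsilon+J(u))$. Convexity and $J\ge0$ give $J((1-s)v+su)\le\inf J+2\epsilon$. Hence $s(u_b-u_a)\le(1-s)(v_a-v_b)$, that is,

$$u_b-u_a\le(v_a-v_b)J(u)/\epsilon.$$

Finally, $J(u)\le L_c^\Phi(u,y)/(1-c)$. □

*Proof of Proposition 1.* Write $h_k=u_k-u_{K+1}$, $\pi=\sigma_y+\sigma_{K+1}$ and $s=\sigma_y/\pi$, so that $h_y=\log\frac{s}{1-s}$.

For $0<\gamma<1$, let $\psi(s)=s^\gamma+(1-c)(1-s)^\gamma$, with maximum $\psi^*\in[1,2]$. Then

$$\Delta=\psi^*\frac{1-\pi^\gamma}{\gamma}+\pi^\gamma\frac{\psi^*-\psi(s)}{\gamma}.$$

For $\gamma=0$, we have $L_c^\Phi=(2-c)\log(1/\pi)-\log s-(1-c)\log(1-s)$. In both cases the unique optimal $s$ corresponds to

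$$h_y=\mu:=\frac{1}{1-\gamma}\log\frac1{1-c}.$$

Thus $\Delta\to0$ forces $\pi\to1$ and $h_y\to\mu$, which is pinning. Raising a wrong score lowers $\pi$ and fixes $s$, which gives monotonicity. Since $1-\pi\le(1-\pi^\gamma)/\gamma\le\log(1/\pi)\le1/\pi-1$, we also obtain

$$\Delta\ge1-\pi,\qquad\text{and}\qquad\Delta\le2\sum_{k\in[K]\setminus\{y\}}\exp(h_k)\ \text{ when }h_y=\mu.\tag{6}$$

For the one-versus-all loss $\Phi(u,k)=\phi(u_k)+\sum_{j\ne k}\phi(-u_j)$, the surrogate is a coercive function of $(u_y,u_{K+1})$ plus $(2-c)\sum_k\phi(-u_k)$.

For the pairwise loss $\Phi(u,k)=\sum_{j\ne k}\phi(u_k-u_j)$, it is a coercive function of $h_y$ plus $\sum_k[\phi(h_y-h_k)+(1-c)\phi(-h_k)]$.

These last two sums over $k$ run over the wrong classes. They increase in the wrong scores and have infimum zero for any fixed $(u_y,u_{K+1})$. Both properties follow. □

## B Proof of Theorem 2 and Corollary 1

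*Proof of Theorem 2.* Put $j=\lceil tN\rceil\le N-1$. If $j<r$, then (5) is negative, so assume $j\ge r$.

Let $E$ be the event that some $f$ vanishing on the sample has $\nu(f>0)\ge1/2+t$. Since $f$ may be replaced by $-f$, it suffices to bound $\mathbb P(E)$.

Draw $j$ further points. Almost surely, any $N$ of the $m+j$ evaluation functionals are linearly independent. Consider the polytope

$$\Pi=\Big\{f\in V:\ f(x_l)\ge0\text{ for all }l\le m+j,\ \sum_lf(x_l)=1\Big\}.$$

A member of $\Pi$ vanishes at no more than $N-1$ of the points, so it can be perturbed to be positive at all of them. Hence $\Pi$ is empty or has dimension $N-1$, and each vertex vanishes at exactly $N-1$ of the points.

Put $i=j-r+1$ and $a=\lfloor(N-1)/2\rfloor$. By (F1) and exchangeability, a given set of $N-1$ indices is the zero set of a vertex with probability at most

$$\frac{2\binom{i+a}{i}}{\binom{N-1+i}{i}}=2\prod_{l=1}^i\frac{a+l}{N-1+l}\le2^{1-i}\prod_{l=1}^i\Big(1+\frac lN\Big)\le2^{r-j}\exp\frac{j(j+1)}{2N}.$$

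Given a sample in $E$, a witness $f$ is positive at all the new points with probability at least $(1/2+t)^j$. In that case the face of $\Pi$ vanishing on the first $m$ points is nonempty, so it contains a vertex. That vertex has one of $\binom j{r-1}$ possible zero sets. Therefore

$$\mathbb P(E)\le(1+2t)^{-j}\,2^r\binom j{r-1}\exp\frac{j(j+1)}{2N}.$$

To obtain (5), use $\log(1+2t)\ge t$, $\;j(j+1)/(2N)\le t^2N/2+5/4$, and $2^r\binom j{r-1}\le2^r\binom Nr\le(6N/r)^r$. □

*Proof of Corollary 1.* By pinning, $h_y$ is bounded on the class-$y$ sample and diverges at the other training points. Fix a norm on $V$. Every subsequential limit $f$ of $h_y/\|h_y\|$ is then nonzero and vanishes on the class-$y$ sample. Since $\nu_y(f=0)=0$, we have $\nu_y(h_y>0)\to\nu_y(f>0)$ along that subsequence. Apply Theorem 2. □

## C Proof of Theorem 3

Throughout, $m$ is large. We use $D\le m$, $N_{2D}\le Cm$ and $\log m=O(\log D)$.

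### C.1 Lagrange Polynomials

Put $e_s=D(s+1)$, so $1\le e_s\le Cs^{1/d}$ for $s\ge1$. For each $I\subset[m]$ of size $s\in[1,m-1]$, choose $p_I\in\mathcal P_{e_s}$ with $\|p_I\|_1=1$ that vanishes at $(x_i)_{i\in I}$ and is a measurable function of those points alone. The following events hold w.h.p.

- **(E1)** All $i\ne j$ satisfy $|x_i-x_j|_\infty\ge m^{-3}$. The failure probability is at most $Cm^{2-3d}$.
- **(E2)** For each $I$ of size $s$, fewer than $s$ indices $i\notin I$ satisfy $|p_I(x_i)|\le m^{-3e_s}$. By (4), the failure probability is at most $\sum_{s\ge1}m^{2s}(Cm^{-3})^s$.
- **(E3)** The set $E=\{j:|p_{[m]\setminus\{j\}}(x_j)|\le(\log m)^{-2D}\}$ has size at most $m/\log m$. This follows from (4) and Markov's inequality.

For $j\notin E$, normalizing $p_{[m]\setminus\{j\}}$ gives $\ell_j$. For $j\in E$ we use the following claim.

**Claim.** Let $T\subset[m]\setminus\{j\}$, $|T|\ge2$ and $s=\lfloor|T|/2\rfloor$. Some $v\in\mathcal P_{e_s}$ with $v(x_j)=1$ and $\|v\|_1\le m^{7e_s}$ vanishes at $s$ or more of the points indexed by $T$.

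To prove it, let $\varphi_i$ be the vector of monomials of degree at most $e_s$ at $x_i$, and put $\eta=m^{-3e_s}$. The coefficient vector of $p_I$ has Euclidean norm at most one. By (E2), for every $s$-subset $I$ of $T$, some $\varphi_i$ with $i\in T$ is therefore at distance more than $\eta$ from $\operatorname{span}(\varphi_l)_{l\in I}$. In particular, $(\varphi_i)_{i\in T}$ has rank at least $s+1$.

As in the construction of Fekete points, choose $T'\subset T$ of size $s+1$ whose vectors span the largest volume. By maximality, each of them is at distance more than $\eta$ from the span of the others. The dual basis gives polynomials $v_i$, $i\in T'$, with $v_i(x_l)=\delta_{il}$ on $T'$ and $\|v_i\|_1\le m/\eta$.

The $s+2$ polynomials $v_i$ and $1-\sum_iv_i$ sum to one, and each vanishes at $s$ or more of these points. One of them has absolute value at least $1/(s+2)$ at $x_j$. Normalizing it proves the claim.

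Now start from $T=E\setminus\{j\}$, apply the claim, delete the points where $v$ vanishes, and repeat. Each round removes at least a third of $T$. If one point remains, (E1) gives a linear factor of norm at most $2m^3$ that vanishes there and equals one at $x_j$.

The product $u_j$ of these factors equals one at $x_j$ and vanishes at the other points of $E$. Summing a geometric series, its degree is at most $C|E|^{1/d}=o(D)$. Its norm is at most $m^{o(D)}=D^{o(D)}$. Hence

$$\ell_j=u_j-\sum_{i\notin E}u_j(x_i)\ell_i$$

proves part 1.

### C.2 Positivity on $B_0$

We build a polynomial that is large on $B_0$ and then subtract its interpolant. Step 1 chooses weights that control the interpolant. Step 2 matches those weights by a sum of squares of almost the same degree, using (F3) as in Demailly's approximation theorem [5].

**Step 1: weights.** For $e\ge D$ and $z\in\mathbb C^d$, define

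$$M_{i,e}(z)=\max\{|p(z)|:p\in\mathcal P_e,\ \|p\|_1\le1,\ p(x_j)=0\text{ for all }j\ne i\},$$

$$\omega_i=\max_{e\ge D}D^{D-e}M_{i,e}(x_i).$$

Let $\omega_i$ be attained at degree $e(i)$ by a polynomial $p_i$ with $p_i(x_i)>0$. Part 1 gives $\omega_i\ge D^{-o(D)}$. Since $M_{i,e}(x_i)\le1$, it follows that

$$\bar e:=\max_ie(i)\le(1+o(1))D.$$

Put $w_i=D^{D-e(i)}p_i$. Then $\|w_i\|_1\le1$ and $w_i(x_j)=\omega_i\delta_{ij}$.

We first show that w.h.p., for all $i$ and $D\le e\le2D$,

$$M_{i,e}(z)\le m^2M_{i,e}(x_i)\qquad\text{whenever }|z-x_i|_\infty\le m^{-8}.\tag{7}$$

For fixed $p\in\mathcal P_{2D}$ and a coordinate $a$,

$$\nu(|\partial_ap|>m^7|p|)\le CD^2m^{-7}.$$

Indeed, take a line parallel to axis $a$. If $p$ vanishes on the whole line, the inequality holds nowhere on it. Otherwise the formula for the logarithmic derivative shows that it holds only within $2Dm^{-7}$ of one of at most $2D$ complex roots.

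For each $(i,e)$, take a basis of $\{p\in\mathcal P_e:p(x_j)=0\text{ for all }j\ne i\}$ with orthonormal coefficient vectors, chosen independently of $x_i$. Apply the last bound at $x_i$ to every basis element and all its derivatives. There are $O(m^4)$ events, of total probability $O(1/m)$.

Outside these events, every basis element $v$ satisfies $|\partial^\alpha v(x_i)|\le m^{7|\alpha|}|v(x_i)|$ for all $\alpha$. Taylor's formula then gives $|v(z)|\le2|v(x_i)|$ for $|z-x_i|_\infty\le m^{-8}$. Expanding in the basis gives $M_{i,e}(z)\le2N_e^{3/2}M_{i,e}(x_i)$, which proves (7).

Next let $j\ne i$. By (E1), there is a linear polynomial $\Lambda$ with $\|\Lambda\|_1\le1$ and $\Lambda(x_j)=0$ such that $|\Lambda(z)|\ge m^{-3}/4$ for $|z-x_i|_\infty\le m^{-8}$. The product $\Lambda p_j$ vanishes on the whole sample. For such $z$, (7) therefore gives

$$|\Lambda(z)w_j(z)|\le D^{D-e(j)}M_{i,e(j)+1}(z)\le m^2D\,\omega_i.$$

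For $j=i$, (7) directly gives $|w_i(z)|\le m^2\omega_i$.

Set $\omega=\min_i\omega_i$ and $W=\max(\omega,|w_1|,\dots,|w_m|)$. Then $\log W$ is plurisubharmonic, and

$$W(z)\le\max(1,|z|_\infty)^{\bar e}\ \text{ for all }z,\qquad W(z)\le m^7\omega_i\ \text{ if }|z-x_i|_\infty\le m^{-8}.\tag{8}$$

**Step 2: a sum of squares.** For each $b\in B_0$, apply (F3) with $\rho=2D$ to obtain $G_b$. On a polydisc of radius $s$ about $z$ inside the domain, the sub-mean value inequality gives

$$|G_b(z)|^2\le C(D/s)^{2d}\sup_{|\zeta-z|_\infty\le s}W(\zeta).$$

Take $s=m^{-8}$ at the sample points and $s=1$ elsewhere. By (8),

- $|G_b(x_i)|^2\le m^C\omega_i$ for every $i$;
- $|G_b|\le C^D$ on $|z|_\infty\le2$;
- $|G_b|\le C^DD^{\bar e/2}$ on $|z|_\infty\le D$.

By Cauchy's estimates, the Taylor coefficients of $G_b$ at zero satisfy

$$|a_\alpha|\le C^D\min\big(2^{-|\alpha|},D^{\bar e/2-|\alpha|}\big).$$

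Let $v_b$ be the Taylor polynomial of degree $\lfloor\bar e/2+\theta D\rfloor$, where $0<\theta\le1$. Then $\|v_b\|_1\le C^D$, and $|G_b-v_b|\le C^DD^{-\theta D}$ on $\mathcal X$. Since $\omega\ge D^{-o(D)}$, we can let $\theta\to0$ slowly enough that this error is at most $\sqrt\omega/2$.

On $\mathbb R^d$, the function $U=\sum_{b\in B_0}|v_b|^2$ is a real polynomial of degree at most $(1+o(1))D$ and norm at most $C^D$. It satisfies

$$0\le U(x_i)\le m^C\omega_i\ \text{ for all }i,\qquad U(b)\ge W(b)/4\ \text{ for }b\in B_0.$$

**Step 3: correction.** By the Weierstrass theorem, there is a fixed polynomial $\chi$ with $|\chi|\le1$ on $A$ and $\chi\ge2$ on $B$. With $k=\lceil\log^2m\rceil=o(D)$, put

$$P=\frac1\omega\Big(\chi^kU-\sum_i\frac{\chi(x_i)^kU(x_i)}{\omega_i}\,w_i\Big).$$

This polynomial vanishes on the sample and has the required degree and norm. For $b\in B_0$,

$$P(b)\ge(2^k/4-m^{C+1})\,W(b)/\omega\ge1.\qquad□$$

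## D Proof of Theorem 4 and Corollary 2

Condition on the labels. By the strong law of large numbers, we may assume that the class sizes satisfy $m_y/n\to p(y)$. Let $S_y$ be the inputs of class $y$, and put $D_y=D(m_y)$.

Apply Theorem 3 to $S_y$, with $B_0$ the remaining training inputs, to obtain $P_y$. Put $f_y=-\exp(\beta(d-|x|^2)/2)P_y$. By (2) and $\alpha!\le|\alpha|!$, w.h.p.

$$f_y=0\text{ on }S_y,\qquad f_y\le-1\text{ at the other training inputs},\qquad\|f_y\|_H\le D_y^{(1/2+o(1))D_y}.\tag{9}$$

**Lemma 1.** Fix $y$, $t\in(0,1)$ and a deterministic bound $R\le D_y^{(1/2+o(1))D_y}$. Call $f\in H$ *admissible for $y$* if $\|f\|_H\le R$, $f=0$ on $S_y$, $f\le0$ at the other training inputs, and $f\le-1$ at one of them. W.h.p., every admissible $f$ satisfies

$$|\nu_y(f>0)-1/2|\le t,\qquad\nu_k(f\ge0)\le t\ \text{ for all }k\ne y.$$

*Proof.* Write $D=D_y$. Fix a small $\delta>0$ and let $e=\lceil(1+\delta)D\rceil$. Expand $F=\exp(\beta|x|^2/2)f=\sum a_\alpha x^\alpha$, and let $F_e$ be its truncation at degree $e$. By (2) and Cauchy–Schwarz,

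$$\sum_{|\alpha|>e}|a_\alpha|\le R\Big(\sum_{s>e}\frac{(d\beta)^s}{s!}\Big)^{1/2}\le D^{-(\delta/2-o(1))D}.$$

Using the Lagrange polynomials of Theorem 3, put $p=F_e-\sum_{x_i\in S_y}F_e(x_i)\ell_i$. It lies in $V_0=\{v\in\mathcal P_e:v=0\text{ on }S_y\}$. Since $F=0$ on $S_y$, for large $n$ we have

$$\sup_{\mathcal X}|F-p|\le\eta:=D^{-\delta D/3}.$$

Also $\|p\|_1\ge1/2$, because $|F|\ge1$ somewhere on $\mathcal X$. By (4), for every class $k$,

$$\nu_k(|p|\le\eta)\le C(2\eta)^{1/e}\to0,$$

uniformly in $f$. Outside the set $\{|p|\le\eta\}$, the functions $f$ and $p$ have the same sign.

The dimension $r=N_e-m_y$ of $V_0$ satisfies $r/m_y\to(1+\delta)^d-1$. For small enough $\delta$, Theorem 2 therefore gives $|\nu_y(p>0)-1/2|<t/2$ w.h.p., simultaneously for all nonzero $p\in V_0$. This proves the first bound.

For $k\ne y$, the space $V_0$ is independent of $S_k$, and the set $\{p>\eta\}$ contains no point of $S_k$. Apply (F4) to $V_0+\mathbb R$. W.h.p.,

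$$\nu_k(p>\eta)\le C\sqrt{(r+1+\log n)/m_k},$$

which is below $t/2$ for small $\delta$ and large $n$. This proves the second bound. □

*Proof of Theorem 4.* We may assume $t<1$. Fix a sample with distinct inputs that satisfies (9), and take any sequence of minimizers with $\lambda\to0$.

All score functions lie in the finite-dimensional span of the $\kappa(x_i,\cdot)$. Indeed, projecting onto that span preserves the training values and would otherwise strictly lower either penalty. Moreover, $H$ interpolates arbitrary values at distinct points, so $\sum_i\Delta(g(x_i),y_i)\to0$.

We show that, along a subsequence, a positive rescaling of each $h_y$ converges to an admissible function.

*Case (a).* Let $\tau=\min_i\min_{k\in[K]\setminus\{y_i\}}(-h_k(x_i))$. By pinning, $\tau\to\infty$ and all training margins are bounded above. The first part of (6) then gives $\sum_i\Delta\ge a\exp(-\tau)$, with $a>0$ independent of $\lambda$.

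Choose $\xi_k\in H$ with $\xi_k(x_i)=\mu\mathbf 1\{y_i=k\}$, and consider

$$g'_{K+1}=0,\qquad g'_k=\xi_k+(\tau+b)f_k.$$

By (6) and (9), its total excess loss is at most $2nK\exp(-\tau-b)$. This is below $a\exp(-\tau)$ for a large $b$ independent of $\lambda$. Optimality forces $\Omega_{\rm ridge}(g)\le\Omega_{\rm ridge}(g')$, so

$$\limsup\|h_y\|_H/\tau\le\sqrt{2K}\max_k\|f_k\|_H.\tag{10}$$

Equal priors give $D_k/D_y\to1$, so the right side is at most $D_y^{(1/2+o(1))D_y}$. By pinning and the definition of $\tau$, every limit point of $h_y/\tau$ is admissible.

*Case (b).* Let $\tau_y=\max_{i:y_i\ne y}|h_y(x_i)|$, which tends to infinity. Let $\xi$ be the minimum-norm interpolant of the values $h_y(x_i)\mathbf 1\{y_i=y\}$. By pinning, $\|\xi\|_H$ stays bounded.

Replace $h_y$ by $\xi+\tau_yf_y$, keeping $g_{K+1}$ and the other margins fixed. This preserves $g_y$ on $S_y$ and does not raise it at the other training inputs. By monotonicity, the training loss does not increase. Hence

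$$\|h_y\|_H\le\|\xi\|_H+\tau_y\|f_y\|_H,$$

and every limit point of $h_y/\tau_y$ is admissible.

*Conclusion.* In both cases (9) supplies a deterministic $R$. Work on the event of Lemma 1 for every class, with accuracy $t/(2K)$.

Each limit is a nonzero analytic function, so its zero set is null. The signs of the margins therefore converge almost everywhere along the subsequence. On class $y$, the limiting probability that some $h_k\ge0$ with $k\ne y$ is at most $(K-1)t/(2K)$. Outside that event, the classifier outputs $y$ when $h_y>0$ and rejects when $h_y<0$.

Both asserted bounds thus hold in the limit with $t/2$ in place of $t$. If no $\lambda_0$ existed, a sequence of minimizers violating them would contradict this. □

*Proof of Corollary 2.* We use the following case of the implicit bias theorem of [18]. Consider a linear softmax model with linearly independent training features, whose soft targets have proper subsets $T_i$ of the labels as supports. Gradient descent on the cross entropy, with a sufficiently small constant step, converges in direction to the minimum-norm weights under which, at each $x_i$, the labels in $T_i$ have equal scores and the other labels score at least one lower.

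Here the features are $\kappa(x_i,\cdot)$, and $L_c^{\Phi_0}/(2-c)$ is a cross entropy with $T_i=\{y_i,K+1\}$. The scorer $(f_1,\dots,f_K,0)$ is feasible. The margins of the minimum-norm scorer therefore have norm at most the right side of (10), and they are admissible. Conclude as above. □

## E Proof of Theorem 5

Let $\gamma<1$, and let $y$ have the largest prior. Then $D_k\le(1+o(1))D_y$ for all $k$, so (10) still makes the limit points of $h_y/\tau$ admissible. By Lemma 1, $\nu_y(h_y<0)\ge1/2-t$ for small $\lambda$. Each such input is rejected or misclassified, and so costs at least $c$.

Now let $\gamma=1$. Then $\Delta=1-\sigma_y-(1-c)\sigma_{K+1}$ lies between $c(1-\sigma_y)$ and $1-\sigma_y$. For a minimizer $g$, put

$$\tau=\min_i\min_{k\in[K+1]\setminus\{y_i\}}(g_{y_i}-g_k)(x_i).$$

As $\lambda\to0$, the total excess loss tends to zero. Hence $\tau\to\infty$, and the total excess loss is at least $(c/2)\exp(-\tau)$.

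Since $H$ is dense in $C(\mathcal X)$, some fixed $g^*\in H^{K+1}$ has $g^*_y-g^*_k\ge1$ on $A_y$ for all $y$ and $k\ne y$. The scorer $(\tau+b)g^*$ has total excess loss at most $nK\exp(-\tau-b)$, which is smaller than that of $g$ for a large $b$ independent of $\lambda$. For small $\lambda$, optimality therefore gives

$$\Omega_{\rm ridge}(g/\tau)\le4\,\Omega_{\rm ridge}(g^*).$$

Every $f\in H$ is $\sqrt\beta\|f\|_H$-Lipschitz. The functions $(g_y-g_k)/\tau$ thus have a Lipschitz constant $L$ independent of the sample, and they are at least one on $S_y$. W.h.p., every point of $A_y$ is within $1/(2L)$ of $S_y$. These functions are then positive on all of $A_y$, so $R_{01c}=0$. □

## F Limitations

Theorem 4 takes $\lambda\to0$ before $n\to\infty$. We give no useful estimate of $\lambda_0$ or of the sample size required, and the theorem does not describe tuned regularization or early stopping. For nonconvex losses it concerns global minimizers. With $\Omega_{\rm ridge}$ and unequal priors, we prove only the lower bound of Theorem 5 and leave the exact rejection rates open. Models that learn their features are not covered.
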